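# Zero Locking Despite Gaussian Noise: Convex Counterexamples for Iteratively Reweighted Shrinkage

Claude

*Autonomous unpublished manuscript*

***Abstract*— In iteratively reweighted shrinkage (IRS), a coefficient that becomes zero never recovers. Figueiredo, Bioucas-Dias, and Nowak argued that Gaussian observation noise gives this event probability zero, so that convergent runs reach a minimizer. Their argument covers only the first iteration, and we show that both conclusions fail for general convex penalties with valid quadratic majorizers. For orthonormal Haar wavelets and a large class of blurs, including the two in their experiments, we construct a strongly convex penalty for which IRS converges to a non-minimizer on an open set of observations, from every initialization far enough from zero. A second example, with a redundant dictionary and a tuned constant initialization, has a penalty arbitrarily close to ℓ₁. With probability arbitrarily close to one, it misses the optimal value by any prescribed factor. These penalties do not come from Gaussian scale mixtures. In the other direction, we prove the probability-zero claim for operators without zero columns and a class of penalties containing all generalized Gaussian penalties with exponent in (0, 2].**

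## I. Introduction

Majorizing a non-differentiable penalty by a quadratic reduces wavelet-based image restoration to a sequence of linear problems [3], [6]. The price is the "singularity issue": the majorizer has infinite curvature at a zero coefficient, which is therefore locked. Most convergence theory avoids the issue by smoothing the weights [5], [8].

Figueiredo, Bioucas-Dias, and Nowak [6] proposed that the noise in the data already provides enough protection. For an initialization without zeros, their Propositions 2 and 4 state that, with probability one:

- **(Z)** no component vanishes after finitely many iterations;
- **(M)** if the penalty is convex and the iterates converge, the limit is a minimizer.

They work with Gaussian scale mixture (GSM) priors, but their proofs do not use the mixture structure. This paper examines how far (Z) and (M) extend.

### A. Counterexamples

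We give two constructions. Both penalties are strictly convex, are smooth away from a corner at the origin, and have valid quadratic majorizers.

a) For an explicit redundant dictionary and a suitable constant initialization, a penalty arbitrarily close to ℓ₁ makes (Z) and (M) fail with probability arbitrarily close to one. The dictionary can be chosen to make the loss in the objective an arbitrarily large factor.

b) For orthonormal Haar wavelets, large enough images, and almost every blur mask (also the uniform and binomial masks of [6]), some penalty makes (Z) and (M) fail on an open set of observations. This set is the same for all initializations whose components exceed a prescribed threshold in modulus.

Neither penalty is a GSM log-prior. The examples show that the properties used in the proofs of [6] do not imply (Z) or (M). They do not refute those claims within the GSM class.

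### B. A Positive Result

We prove (Z) and (M) under an analytic continuation condition on the weights, for operators without zero columns. The condition covers the generalized Gaussian penalties with $0<p\le2$ and the garrote. Example a) shows that its sign requirement cannot be dropped.

### C. Outline of the Paper

Section II defines the algorithm, locates the gap in the earlier argument, and discusses related work. Sections III and IV present the counterexamples, and Section V the positive result. Section VI concludes. Proofs are collected in Appendix A.

## II. Problem Formulation

### A. The Objective and the Algorithm

The observation is $y=Hx+\nu$, where $\nu$ is white Gaussian noise of variance $\sigma^2>0$. Write $x=W\theta$ and $A=HW$, with columns $a_i$. Absorbing the regularization parameter into the penalty, the objective is

$$L(\theta)=\tfrac12\|y-A\theta\|^2+\sum_i C(\theta_i).$$

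*Definition 1:* A penalty $C$ is *admissible* if it is even, convex, and infinitely differentiable on $(0,\infty)$, with $C(0)=0$ and $C'(0^+)>0$, and if $\Upsilon(t)=C'(t)/t$ is nonincreasing on $(0,\infty)$.

The last condition makes $C(\sqrt u)$ concave, so the tangent even quadratics majorize $C$. Let $E(t)=t/C'(t)$ for $t>0$, and $E(0)=0$. The IRS update [6, Eq. (32)] is

$$\theta^{(k+1)}=\mathbf E_kA^T(I+A\mathbf E_kA^T)^{-1}y,\qquad \mathbf E_k=\operatorname{diag}\big(E(|\theta_i^{(k)}|)\big). \tag{1}$$

When $\theta^{(k)}$ has no zeros, this is equivalent to

$$\big(A^TA+\operatorname{diag}(\Upsilon(|\theta_i^{(k)}|))\big)\,\theta^{(k+1)}=A^Ty. \tag{2}$$

All arithmetic is exact. The following fact, proved by a standard descent argument, shows that the convergence premise of (M) holds in our examples.

*Proposition 1:* If $C$ is admissible and strictly convex, then (1) converges for every $y$ and $\theta^{(0)}$.

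### B. The Source of the Difficulty

A nonzero component $j$ becomes zero exactly when

$$a_j^T(I+A\mathbf E_kA^T)^{-1}y=0. \tag{3}$$

For fixed $\mathbf E_k$ and $a_j\ne0$, this confines $y$ to a hyperplane. The proof in [6] then takes a union over components and iterations. However, $\mathbf E_k$ depends on $y$ as soon as $k\ge1$. Equation (3) is then nonlinear in $y$, and it can hold identically on an open set.

### C. Related Problems and Approaches

Weiszfeld's algorithm can be absorbed at a non-optimal data point [7], even from a continuum of starting points [4].

The closest earlier example for IRS is due to Straszak and Vishnoi [9]. They give a basis pursuit instance and a starting point from which unsmoothed reweighting zeroes a necessary coefficient in one step. They conjecture that, for basis pursuit, bad starting points form a null set. Aravkin, Burke, and He [2] construct failures of the smoothed method of [5], in which the weights stay finite.

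To our knowledge, no earlier example has harmful exact zeros on an open set of data. Such a set is what allows the failure to survive observation noise.

## III. Locking Arbitrarily Close to the ℓ₁ Penalty

Let $K\ge4$ be even and put $m=K^3/4$. Let $A$ have the columns

$$a_1=(K,0)^T,\qquad a_2=(0,K)^T,$$

followed by $m$ copies of $(1,2)^T$ and $m$ copies of $(1,-2)^T$.

*Proposition 2:* For all small $\delta>0$, there are a strictly convex admissible penalty $C_\delta$ and a constant $c_\delta>0$ with the following properties.

a) For each fixed $i\ge0$, as $\delta\to0$,
$$\sup_{t>0}\Big|t^i\frac{d^i}{dt^i}\big(C_\delta'(t)-1\big)\Big|=O(\delta).$$

b) Suppose that every component of $\theta^{(0)}$ equals $c_\delta$ and that
$$18m<\delta y_1<22.5\,m,\qquad 6m<\delta y_2<9m. \tag{4}$$
Then $\theta_2^{(2)}=0$, and $L(\theta^{(k)})\ge (K/10)\min L$ for all $k\ge2$.

The sides of the rectangle (4) grow like $1/\delta$. If the noiseless observation is its center, then for any fixed $\sigma$ the failure probability tends to one as $\delta\to0$.

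These penalties also pass any fixed number of the derivative tests for a GSM. An even density $p$ is a GSM precisely when $p(\sqrt u)$ is completely monotone [1]. By a), each derivative of $C_\delta(\sqrt u)$ equals the corresponding derivative of $\sqrt u$ times $1+O(\delta)$, uniformly in $u$. For any fixed $r$ and small $\delta$, Faà di Bruno's formula therefore gives

$$(-1)^i\frac{d^i}{du^i}\exp\big(-C_\delta(\sqrt u)/\sigma^2\big)\ge0,\qquad 0\le i\le r.$$

Thus no finite number of these inequalities implies (Z), even together with convexity.

## IV. Locking in Wavelet-Based Deconvolution

The preceding example uses a special dictionary and a tuned initialization. The next result needs neither, but gives no quantitative bound on the loss.

### A. A Condition on the Operator

Some coupling is necessary: if the columns of $A$ are nonzero and orthogonal, (3) reduces to $a_j^Ty=0$. Three suitably coupled columns are sufficient.

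*Proposition 3:* Suppose that the columns of $A$ can be numbered so that:

(i) $a_1,a_2,a_3$ are linearly independent, and their span contains no other column;

(ii) for some $\mu>0$, the matrix $G=\mu(A^TA+\mu I)^{-1}$ satisfies $G_{23}=0$ and $G_{12}G_{13}\ne0$.

Then, for every $T>0$, there are a strongly convex admissible penalty and an open set $Y$ meeting the range of $A$ with the following property. For every $y\in Y$ and every initialization with $\min_i|\theta_i^{(0)}|\ge T$, we have $\theta_2^{(6)}=0$, and IRS converges to a point that does not minimize $L$.

Since $Y$ is open and nonempty, the failure probability is positive for every true image and every $\sigma$. For an image with $Hx\in Y$, it tends to one as $\sigma\to0$. Randomizing the initialization within the stated region has no effect.

### B. Haar Wavelets

Consider $n\times n$ images, and let $W$ be the orthonormal Haar basis with $J\ge1$ levels. Let $H$ be periodic convolution with an $s\times s$ mask whose autocorrelation is $R$. Put

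$$\rho(l)=R(l,0)-\tfrac12\big(R(l,1)+R(l,-1)\big).$$

*Proposition 4:* Assume that $\rho(l)\ne0$ for some odd $l$. Assume also that either $n>4(2^J+s)$, or $H$ is invertible and $n>2s$. Then $A=HW$ satisfies (i) and (ii).

For $s\ge2$, $\rho(1)$ is a nonzero polynomial in the taps, so almost every mask qualifies.

For a separable mask with one-dimensional autocorrelations $R_1$ and $R_2$, we have $\rho(1)=R_1(1)(R_2(0)-R_2(1))$. This is positive when the mask is nonnegative and its first factor has two adjacent positive taps. The $9\times9$ uniform and $5\times5$ binomial blurs of [6] are therefore covered.

## V. Penalties for Which Noise Does Suffice

*Definition 2:* A real-analytic function $e$ on an open interval of $(0,\infty)$ is *regular* if there are a countable set $\Sigma\subset\mathbb C$, disjoint from the interval, and a number $e_0\in[0,\infty)$ such that:

- $e$ continues analytically along every path in $\mathbb C\setminus\Sigma$ that starts in the interval;
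- the continued values tend to $e_0$ along every such path that tends to $0$.

*Proposition 5:* Let $A$ have no zero column, and let $E$ be positive on $(0,\infty)$. Suppose that $(0,\infty)$ is a countable union of intervals, on each of which $E$ is the restriction of a regular function. Then (Z) holds for every fixed initialization without zeros. If $C$ is also convex and continuously differentiable on $(0,\infty)$, then (M) holds.

Admissibility is not required here. Table I lists examples, including nonconvex ones.

**TABLE I. Penalties covered by Proposition 5.**

| Penalty | $E(t)$, up to a positive factor |
|---|---|
| Generalized Gaussian, $0<p\le2$ | $t^{2-p}$ |
| Non-negative garrote | $t\,(t+\sqrt{t^2+4\lambda^2})$ |
| Logarithmic | $t(t+\alpha)$, with $\alpha>0$ |
| Student | $t^2+\alpha$, with $\alpha>0$ |
| Elastic net, Huber, reverse Huber | piecewise $t/(\alpha+\beta t)$ |

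The requirement $e_0\ge0$ is essential. The exact zero in Proposition 2 depends on only two cubic pieces of $E$, whose constant terms are $0$ and $-1/K^2$. If the function $\chi$ in that proof is interpolated linearly instead of smoothly, $E$ becomes piecewise polynomial with exactly one negative constant term, and (Z) still fails.

## VI. Concluding Remarks

Convexity, smoothness away from the origin, and valid majorizers do not make observation noise a safeguard against zero locking. The weights depend on the noise and can cancel its effect on a coefficient exactly.

For the standard penalties of Table I, the safeguard is real and follows from analytic continuation. It is fragile, since arbitrarily small smooth perturbations of ℓ₁ can destroy it. We have not settled whether (Z) holds for every GSM prior, every operator without zero columns, and every initialization without zeros.

## Appendix A: Proofs

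### A.1. Proof of Proposition 1

The objective is nonincreasing along the iterates, and $C(t)\ge C'(0^+)|t|$. Hence all components are bounded in modulus by some $B$.

On the current support, the majorizer has Hessian at least $\Upsilon(B)I$, so

$$L(\theta^{(k)})-L(\theta^{(k+1)})\ge\tfrac12\Upsilon(B)\|\theta^{(k+1)}-\theta^{(k)}\|^2.$$

The steps therefore tend to zero. The map (1) is continuous, so every accumulation point is a fixed point.

A fixed point minimizes $L$ on the coordinate subspace given by its support. By strict convexity, there are only finitely many such points. A bounded sequence with vanishing steps and finitely many accumulation points converges. ■

### A.2. Proof of Proposition 2

*The penalty.* Choose a smooth, strictly increasing function $\chi$ on $[0,\infty)$ with

$$\chi(\tau)=\begin{cases}\tau^2,&0\le\tau\le2,\\ (4\tau^2+1/\tau)/K^2,&K\le\tau\le5K/4,\\ 7-1/\tau,&\tau\ge2K.\end{cases}$$

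This is possible because each piece is increasing, $\chi(2)<\chi(K)$, and $\chi(5K/4)<\chi(2K)$. Define the even function $C_\delta$ by $C_\delta(0)=0$ and

$$C_\delta'(t)=\frac1{1-\delta\chi(\delta t)},\qquad\text{so that}\qquad E(t)=t\big(1-\delta\chi(\delta t)\big).$$

Each function $\tau^i\chi^{(i)}(\tau)$ is bounded, which gives a). For small $\delta$, both $C_\delta'$ and $E$ are strictly increasing, so $C_\delta$ is strictly convex and admissible. Define $c_\delta$ by $E(c_\delta)=1/(16m-K^2)$.

*The first iteration.* Write $y=(18mu,\,12mz)^T$. Condition (4) says that $1<\delta u<5/4$ and $1/2<\delta z<3/4$. Since $AA^T=\operatorname{diag}(K^2+2m,\,K^2+8m)$,

$$\theta^{(1)}=A^T\operatorname{diag}(18m,24m)^{-1}y=A^T(u,z/2)^T.$$

Its components are $Ku$, $Kz/2$, and $m$ copies each of $u+z$ and $u-z$. Therefore

$$E_\pm:=E(u\pm z)=(u\pm z)-\delta^3(u\pm z)^3,$$
$$1+K^2E(Ku)=4mu(1-4\delta^3u^2).$$

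*The second iteration.* The first column of $M=I+A\mathbf E_1A^T$ is

$$\begin{pmatrix}1+K^2E(Ku)+m(E_++E_-)\\ 2m(E_+-E_-)\end{pmatrix}
=\big(1-\delta^3(3u^2+z^2)\big)\begin{pmatrix}6mu\\4mz\end{pmatrix}.$$

This is a multiple of $y$, and it is nonzero because $M$ is positive definite. Thus $M^{-1}y$ is parallel to $(1,0)^T$, and (3) gives $\theta_2^{(2)}=0$.

*The loss.* Let $r=(0,1/2)^T$. We have $|a_i^Tr|\le1$ for $i\ne2$, and $C_\delta(t)\ge|t|$. Every $\theta$ with $\theta_2=0$ thus satisfies

$$L(\theta)\ge r^T(y-A\theta)-\tfrac12\|r\|^2+\|\theta\|_1\ge \frac{y_2}2-\frac18.$$

On the other hand, the vector $(y_1/K,\,y_2/K,\,0,\dots,0)$ shows that

$$\min L\le\frac{y_1+y_2}{K(1-7\delta)}\le\frac{4.75\,y_2}{K(1-7\delta)}.$$

Since $y_2>6m/\delta$, the ratio of these bounds exceeds $K/10$ for small $\delta$. ■

### A.3. Proof of Proposition 3

We prescribe six iterates as exact functions of the data. We then show that a single admissible penalty produces all of them.

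**Step 1: Reduction to three components.** Replacing $(C,y,\theta)$ by $(c^2C(\cdot/c),cy,c\theta)$ preserves the iteration, so we may take $T=3$. After changing the signs of columns if necessary, $G_{12}>0>G_{13}$.

Let $\delta>0$ be small. Implied constants depend only on $A$ and $\mu$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

We first construct a penalty $C_0$ without a corner, with weight $\Upsilon=\mu(1+\Delta)$. The function $\Delta$ will be smooth and nonincreasing, and will satisfy

$$0\le\Delta=O(\delta),\qquad t\Delta'(t)=O(\delta),\qquad \Delta=0\ \text{ on }[2,\infty). \tag{5}$$

Writing $\theta^+$ for the successor of $\theta$, equation (2) becomes

$$\theta^+=\zeta-G\operatorname{diag}\big(\Delta(|\theta_i|)\big)\theta^+,\qquad \zeta=A^T(AA^T+\mu I)^{-1}y. \tag{6}$$

Every permitted initialization gives $\theta^{(1)}=\zeta$.

By (i), some vector is orthogonal to $a_1,a_2,a_3$ and to no other column. We can therefore choose $y$ so that $(\zeta_1,\zeta_2,\zeta_3)$ takes any prescribed value while $|\zeta_i|>4$ for all $i>3$. Projecting $y$ onto the range of $A$ leaves $\zeta$ unchanged.

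As long as $|\theta_i|\ge3$ for $i>3$, the first three equations of (6) form a closed system. Its solutions below are $O(1)$, so $\theta_i^+=\zeta_i+O(\delta)$ for $i>3$, and the condition persists. From now on, we display only the first three components.

Let $G_0$ be the leading $3\times3$ block of $G$, and put

$$D=\operatorname{diag}(\delta,3\delta,0),\qquad g=(G_0^{-1}+D)^{-1},\qquad X=(I+G_0D)^{-1}\zeta.$$

Then (6) reads

$$\theta^+=X-g\,\big(\operatorname{diag}(\Delta(|\theta_i|))-D\big)\,\theta^+. \tag{7}$$

The expansion $g=G_0-G_0DG_0+O(\delta^2)$ and (ii) give

$$g_{ii}\asymp1,\qquad g_{12}\asymp1,\qquad g_{13}\asymp-1,\qquad g_{23}\asymp\delta.$$

Let $g_i$ denote column $i$ of $g$. Suppose that the diagonal matrix in parentheses in (7) has entry $e$ at position $i$ and zeros elsewhere. Then

$$\theta^+=X-fg_i\quad\text{solves (7) whenever}\quad e=\frac{f}{X_i-g_{ii}f}. \tag{8}$$

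**Step 2: The prescribed iterates.** Define the constants

$$\xi=g_{23}\delta^3-\delta^{10}\asymp\delta^4,\qquad \Lambda=\frac{1+1/\delta}{\xi},\qquad p=1-(1-\delta)\frac{g_{11}\xi}{g_{12}},$$

and the base point $X^0=(1,\xi,2)$. For $X$ near $X^0$, we have $\theta^{(1)}=(I+G_0D)X$. For $2\le k\le6$, prescribe $\theta^{(k)}=X-f_kg_{i_k}$, where

$$\begin{aligned}
i_2&=3,& f_2&=\delta^2X_3/(1+\delta^2g_{33}),\\
i_3&=3,& f_3&=\delta^3,\\
i_4&=2,& f_4&=\big(\Lambda(X_2-\xi)+\delta^5\big)/g_{12},\\
i_5&=1,& f_5&=\frac1{g_{11}}\Big(X_1-\frac{pX_1}{\delta(\Lambda X_2-X_1)}\Big),\\
i_6&=1,& f_6&=X_2/g_{12}.
\end{aligned}$$

The last choice makes $\theta_2^{(6)}$ vanish identically.

At $X^0$ we have $f_4=\delta^5/g_{12}$, $f_6=\xi/g_{12}$, and $f_5=(1-\delta)f_6$. Substitution gives the following signs and orders at $X^0$, in the sense of $\asymp$.

| $k$ | $\theta_1^{(k)}-1$ | $\theta_2^{(k)}$ | $\theta_3^{(k)}-2$ |
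|---|---|---|---|
| 1 | $\delta$ | $\delta$ | $-\delta$ |
| 2 | $\delta^2$ | $-\delta^3$ | $-\delta^2$ |
| 3 | $\delta^3$ | $-\delta^{10}$ (exactly) | $-\delta^3$ |
| 4 | $-\delta^5$ | $\delta^4$ | $-\delta^6$ |
| 5 | $-\delta^4$ | $\delta^5$ | $\delta^4$ |

**Step 3: The required weights.** By (8), iteration $k$ needs the entry $e_k=f_k/\theta_{i_k}^{(k)}$. We check that, near $X^0$, this is a nonincreasing function of the single number $|\theta_{i_k}^{(k-1)}|$. Values and derivatives are estimated at $X^0$.

- For $k=2$, $e_2=\delta^2$ is constant.

- For $k=3$,
$$e_3=\frac{\delta^3}{(1+\delta^2g_{33})\theta_3^{(2)}-g_{33}\delta^3}.$$
Its value is $\asymp\delta^3$ and its slope is $\asymp-\delta^3$.

- For $k=4$, $e_4=f_4/(X_2-g_{22}f_4)\asymp\delta$ depends only on $X_2=g_{23}\delta^3-|\theta_2^{(3)}|$. Moreover,
$$\frac{de_4}{dX_2}=\frac{\Lambda\xi-\delta^5}{g_{12}(\theta_2^{(4)})^2}\asymp\delta^{-9}.$$
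Hence its derivative with respect to $\log|\theta_2^{(3)}|$ is $\asymp-\delta$.

- For $k=5$, the identity $\Lambda X_2-X_1=\Lambda\xi-\delta^5-\theta_1^{(4)}$ gives
$$e_5=\frac1{g_{11}}\Big(\frac\delta p\big(\Lambda\xi-\delta^5-\theta_1^{(4)}\big)-1\Big).$$
Its value is $f_5/p\asymp\delta^4$ and its slope is $\asymp-\delta$.

- For $k=6$, put $q=X_2/X_1$. Then
$$e_6=\frac{q}{g_{12}-g_{11}q},\qquad \theta_1^{(5)}=\frac{p}{\delta(\Lambda q-1)}.$$
Their derivatives in $q$ are $\asymp1$ and $\asymp-\delta^{-4}$, respectively. Thus $e_6$ is a function of $\theta_1^{(5)}$ with slope $\asymp-\delta^4$.

At $X^0$, we have $e_k=f_k/(1-g_{11}f_k)$ for $k=5,6$. Consequently $e_6-e_5\asymp\delta^5$.

**Step 4: One penalty realizes these weights.** Prescribe $\Delta$ on small neighborhoods of the following points and intervals. The locations are evaluated at $X^0$ and listed in increasing order.

| Location | Prescribed function | Distance to next location | Drop to next value |
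|---|---|---|---|
| $\delta^{10}$ | $3\delta+e_4$ | $\ge1$ | $\asymp\delta$ |
| $[\delta^6,1/2]$ | $3\delta$ | $\asymp1$ | $\asymp\delta$ |
| $\theta_1^{(5)}$ | $\delta+e_6$ | $\asymp\delta^4$ | $\asymp\delta^5$ |
| $\theta_1^{(4)}$ | $\delta+e_5$ | $\asymp\delta^3$ | $\asymp\delta^4$ |
| $[\theta_1^{(3)},\theta_1^{(1)}]$ | $\delta$ | $\asymp1$ | $\asymp\delta$ |
| $\theta_3^{(1)}$ | $\delta^2$ | $\asymp\delta$ | $\asymp\delta^2$ |
| $\theta_3^{(2)}$ | $e_3$ | $\asymp\delta^2$ | $\asymp\delta^3$ |
| $[\theta_3^{(3)},\infty)$ | $0$ | | |

Distances are measured in the variable $\log t$. In that variable, every prescribed function has nonpositive slope of size $O(\delta)$. Every drop is positive and is $O(\delta)$ times the available distance.

After shrinking the neighborhoods, we can therefore join the pieces into a smooth nonincreasing function $\Delta$ that is constant on $[0,\delta^{10}/2]$ and satisfies (5). For small $\delta$,

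$$C_0''=\mu(1+\Delta+t\Delta')\ge\mu/2.$$

By the table in Step 2, every entry $\Delta(|\theta_i^{(k-1)}|)-D_{ii}$ with $2\le k\le 6$ and $i\ne i_k$ vanishes near $X^0$. The entry with $i=i_k$ equals $e_k$. Since (2) has a unique solution, (8) and induction show that the prescribed iterates are the actual iterates for all $X$ near $X^0$.

**Step 5: The locked component is needed.** Take data $y^0$ corresponding to $X^0$, as in Step 1. Let $\hat\theta$ minimize the objective with penalty $C_0$.

Stationarity is equation (6) with $\theta=\theta^+=\hat\theta$. Since $t\Delta(t)=O(\delta)$ for all $t$, we have $\hat\theta=\zeta+O(\delta)$. Thus (7) applies, with $\hat\theta_1$ near $1$ and $\hat\theta_3$ near $2$.

Suppose that $\hat\theta_2=0$. Then $\hat\theta=X^0-\phi_1g_1-\phi_3g_3$, where

$$\phi_1=(\Delta(\hat\theta_1)-\delta)\hat\theta_1,\qquad \phi_3=\Delta(\hat\theta_3)\hat\theta_3\ge0.$$

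The second coordinate gives $\phi_1=(\xi-g_{23}\phi_3)/g_{12}$. Since $g_{13}<0$, the third then gives $2-\hat\theta_3\le O(\phi_3)$.

By (5), however, $\phi_3\le O(\delta)\max(2-\hat\theta_3,0)$. For small $\delta$, these two inequalities force $\phi_3=0$.

It follows that $\phi_1=f_6$, and so

$$\hat\theta_1=\theta_1^{(6)}<\theta_1^{(5)},\qquad \Delta(\hat\theta_1)=\delta+e_6=\Delta(\theta_1^{(5)}).$$

This is impossible, because $\Delta$ is nonincreasing and has negative slope at $\theta_1^{(5)}$. Hence $\hat\theta_2\ne0$.

**Step 6: Adding the corner.** Let $\omega$ be smooth and nonincreasing, equal to $1$ near zero and to $0$ on $[\delta^{10}/2,\infty)$. Set $C'=C_0'+\gamma\omega$ on $(0,\infty)$.

For small $\gamma>0$, the resulting even penalty is admissible and strongly convex. It produces the same first six iterates near $y^0$.

The difference $C-C_0$ is $\gamma$-Lipschitz. By strong convexity, the new minimizer lies within $O(\gamma+\|y-y^0\|)$ of $\hat\theta$. Its second component is therefore nonzero when $\gamma$ is small and $y$ lies in a small neighborhood $Y$ of $y^0$.

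By Proposition 1, the iterates converge. The second component of their limit is zero, so the limit is not the minimizer. ■

### A.4. Proof of Proposition 4

*Condition (i).* We show that any four columns of $A$ are independent. This is clear when $H$ is invertible.

Otherwise, shift the mask so that it is supported in $\{0,\dots,s-1\}^2$. A Haar function and its blurred version then lie in a common square of side less than $2^J+s$. Four such squares leave some row and some column untouched. Cutting the torus there turns periodic convolution into convolution on $\mathbb Z^2$, which is injective on finitely supported arrays.

*Condition (ii).* Let $\varphi_l$ and $\psi_l$ be the signals $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ placed at positions $2l,2l+1$. Both $\varphi_l\otimes\psi_0$ and $\psi_l\otimes\psi_0$ belong to $W$. Assign the indices 2 and 3 to the two functions with $l=0$.

The reflection $(i,j)\mapsto(1-i,1-j)$ commutes with $H^TH$. Under it, one of these two functions is odd and the other is even. Since $G=\mu W^T(H^TH+\mu I)^{-1}W$, we get $G_{23}=0$ for every $\mu$.

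The function $\rho$ is even. Let $2l-1\ge1$ be its largest odd lag with a nonzero value, and put $b=\rho(2l-1)/2$. The block of $A^TA$ between the pair at $l$ and the pair at $0$ is

$$\begin{pmatrix}\rho(2l)+b&-b\\ b&\rho(2l)-b\end{pmatrix}.$$

As $b\ne0$, at least one row has no zero entry. Assign the index 1 to the corresponding function. The expansion $G=I-A^TA/\mu+O(\mu^{-2})$ gives $G_{12}G_{13}\ne0$ for large $\mu$. ■

### A.5. Proof of Proposition 5

*Reduction to a ray.* Consider the observations for which the first zero appears at iteration $k$, in component $j$. Subdivide them according to the sign of each $\theta_i^{(l)}$, for $1\le l<k$, and the interval containing its modulus. This gives countably many Borel sets. It suffices to show that each such set $Z$ is null.

Fix $Z$, and let $s_{il}$ and $e_{il}$ be its signs and regular functions. For $k\ge2$, let $\bar{\mathbf E}$ be the diagonal matrix of the limits at zero of the functions $e_{i,k-1}$. For $k=1$, let $\bar{\mathbf E}=\mathbf E_0$.

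The matrix $\bar M=I+A\bar{\mathbf E}A^T$ is positive definite. Hence almost every unit vector $v$ satisfies

$$a_j^T\bar M^{-1}v\ne0. \tag{9}$$

We show that, for such $v$, every point of $\{r>0:rv\in Z\}$ is isolated. That set is then countable, and integration in polar coordinates shows that $Z$ is null.

Suppose that $r_0$ is a non-isolated point. For complex $\tau$ near zero, run (1) with $y=r_0e^\tau v$, using $e_{il}(s_{il}\theta_i^{(l)})$ in place of $E(|\theta_i^{(l)}|)$ for $l\ge1$. This defines holomorphic germs $\theta^{(l)}(\tau)$, $\mathbf E_l(\tau)$, and $M_l(\tau)=I+A\mathbf E_l(\tau)A^T$. They agree with the true iteration whenever $y\in Z$. By (3) and the identity theorem,

$$a_j^TM_{k-1}(\tau)^{-1}v\equiv0. \tag{10}$$

*Continuation to vanishing data.* Consider the rays from $\tau=0$ into the open left half-plane. We claim that, for each $l<k$, the following hold along all but countably many of them:

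- $\mathbf E_l$ continues analytically;
- $M_l$ remains invertible;
- $\mathbf E_l$ tends to the diagonal matrix of the limits at zero of the $e_{il}$ (to $\mathbf E_0$ if $l=0$).

The case $l=0$ is trivial. Assume the claim for $l-1$. Then

$$\theta^{(l)}=r_0e^\tau\,\mathbf E_{l-1}A^TM_{l-1}^{-1}v$$

continues along the remaining rays and tends to zero. Each of its components is nonzero at $\tau=0$, and is thus nonconstant.

A germ extends to a single-valued holomorphic function on its Mittag-Leffler star, the connected open set of points that it reaches by continuation along rays. A nonconstant holomorphic function on that set takes values in a given countable set at only countably many points.

After discarding countably many rays, each $s_{il}\theta_i^{(l)}$ therefore avoids the exceptional set of $e_{il}$. Definition 2 now gives the continuation of $\mathbf E_l$ and its limit. Finally, $\det M_l$ is nonzero at $\tau=0$, so it has countably many zeros in its star. Discarding the rays through them completes the induction.

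Along a surviving ray, (10) persists while $M_{k-1}\to\bar M$. This contradicts (9) and proves (Z).

*Optimality of the limit.* We follow the argument of [6]. In the absence of zeros, (2) gives

$$\theta_i^{(k+1)}\,\frac{C'(|\theta_i^{(k)}|)}{|\theta_i^{(k)}|}=a_i^T(y-A\theta^{(k+1)}).$$

Suppose that $\theta^{(k)}\to\theta^*$. If $\theta_i^*\ne0$, passing to the limit gives stationarity in coordinate $i$.

If $\theta_i^*=0$, then $|a_i^T(y-A\theta^*)|\le C'(0^+)$, since otherwise $|\theta_i^{(k)}|$ would eventually be increasing. These are the optimality conditions for the convex function $L$, which proves (M). ■
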